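# The Price of Geometry versus Dimension Reduction: An Optimal Exponential Gap for Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

A distance-sensitive filter stores a point of a normed space, accepts queries within distance 1 of it, and rejects queries farther than $c$. The least privacy loss of a differentially private filter is the *price* of the geometry. The standard way to lower it is to apply a random linear map and round the image. We determine how much this method can lose in the worst case over all norms, for one stored point and constant error.

We construct norms on $\mathbb R^d$ whose price at a fixed approximation $c_0$ is $O(\log\log d)$, while linear sketches need $\Omega(\log d/\log\log d)$ real measurements even at any prescribed larger constant approximation. Nonlinear sketches that compress both the point and the query need $\Omega(\log d)$ bits. Conversely, in every norm, price $s$ at approximation $c$ yields a linear sketch with $2^{O(1+s/t)}$ measurements at approximation $(c+1)t$, for every integer $t\ge1$. The same holds for any $s$-bit interactive protocol. The case $t=s$ was known from the embedding theorem of Andoni, Krauthgamer and Razenshteyn.

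The two bounds match. Among norms of price at most $s$ at approximation $c_0$, the worst-case number of measurements at approximation $t$ is $2^{\Theta(s/t)}$, for all $t$ between a constant and a constant multiple of $s/\log s$.

**Keywords and phrases** differential privacy, distance-sensitive filters, linear sketches, normed spaces, communication complexity

## 1 Introduction

A *distance-sensitive filter* [16] is a summary of a data set that tells near queries from far ones. Only the data are summarized, and the query algorithm sees its query in full. A *symmetric sketch* summarizes both sides and decides from the two summaries. A *linear sketch* decides from $Lx-Ly$, where $L$ is a random linear map with few rows.

**Motivation.** Linear sketches can be added and updated, and symmetric encodings let a third party compare records that it never sees, as in private record linkage [21]. A published filter needs neither property. A designer should therefore know whether insisting on them leaks more than necessary. The question also matters for lower bounds. For several important norms these have been proved against linear sketches [19, 23], and one would like to know what they imply for arbitrary mechanisms.

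**Background.** Cesaretti [7] defined the *geometric cost* of a private filter with error $\alpha$ as its least privacy loss minus $\ln(1/\alpha)$. For small $\alpha$ it is $\Theta(d)$ in $\ell_\infty^d$ with $c<3$, and $\Theta_c(\min(d,\ln(1/\alpha)))$ in $\ell_2^d$. The Euclidean upper bound comes from a nonlinear mechanism that releases one very large ball. Its order can also be reached by repeating a constant-size linear sketch, so the two norms do not reveal whether such mechanisms are ever essential.

For general norms, Andoni, Krauthgamer and Razenshteyn [2] showed that an $s$-bit protocol with approximation $c$ gives a linear embedding into $\ell_{1-\eta}$ with distortion $O(sc/\eta)$. With stable projections [13], this is a linear sketch with $O(1)$ measurements and approximation $O(sc)$. Linear sketches are thus universal when $s$ is constant. As $s$ grows, this conversion loses a factor $s$ in the approximation.

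**The question.** Is the price of a norm, up to a polynomial, the dimension to which it can be reduced linearly? More generally, if the price is $s$, how many measurements are needed when the approximation may deteriorate by a factor $t$?

**Why this is hard: convexity.** For general functions, one-way protocols can be exponentially cheaper than simultaneous ones [3]. A norm is far more constrained. Its near set is convex, and a filter must handle every real vector, including averages and small perturbations of the hard instances. The hardness must also survive a large approximation factor, although by [2] it disappears at factor $O(s)$.

### 1.1 Our results

Throughout, the error is $1/3$ and filters store at most one point. The formal versions of the following statements are Theorems 9 and 17 and Corollary 18.

▶ **Theorem 1** (Linearization; informal). *Suppose that a finite-dimensional norm has, at approximation $c$, a private filter with loss $s$ or an $s$-bit protocol with any number of rounds. Then for every integer $t\ge1$ it has a linear sketch with $2^{O(1+s/t)}$ measurements at approximation $(c+1)t$.*

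▶ **Theorem 2** (Separation; informal). *There is an absolute constant $c_0$ with the following property. For every $t\ge2$ and every integer $n\gg t^4$, some norm of dimension $2^n$ has price $O(t\log n)$ at approximation $c_0$. At approximation $t$, its symmetric sketches need $\Omega(n/t^4)$ bits and its linear sketches need $\Omega(n/(t^4\log n))$ measurements.*

The norm is the maximum of three familiar ones: multiples of $\ell_1$ and $\ell_2$, and an $\ell_8$-sum of $\ell_1$-norms over random overlapping blocks of coordinates. The lower bound allows measurements of infinite precision and arbitrary decoding.

▶ **Theorem 3** (The trade-off; informal). *There is an absolute constant $C$ such that, for $t\ge C$ and $s\ge Ct\log t$, the following holds. Among norms of price at most $s$ at approximation $c_0$, the largest number of measurements needed at approximation $t$ is $2^{\Theta(s/t)}$.*

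**Table 1** Worst-case number of linear measurements for norms of price $s$ at approximation $c_0$.

| approximation $t$ | measurements | source |
|---|---|---|
| a large constant | $2^{\Theta(s)}$ | Theorem 3 |
| $C\le t\le s/(C\log s)$ | $2^{\Theta(s/t)}$ | Theorem 3 |
| $t\ge Cs$ | $O(1)$ | [2], or Theorem 1 |

### 1.2 Techniques

*Linearization: one step of a long walk.* We run the protocol on the endpoints of a walk with $t$ near steps. The transcript carries $O(s/t)$ information about some step, yet it notices when that step is replaced by a far one. We damp the transcripts that reveal too much about this step. What remains of the acceptance probability has Fourier $\ell_1$-norm $2^{O(1+s/t)}$, so one character must notice the replacement as well.

*The filter: a big ball shaped by a hypergraph.* Randomized rounding reduces our norm to a question about two bit strings that differ in few places: does their difference contain an edge of a given hypergraph? The data holder hides her string under noise made of random coordinates and random edges. The querier learns how much less likely the noisy string is from his own position, and an edge in the difference shows up as an unexpectedly large likelihood. As with the big ball of [7], the noise is enormous but a near shift changes its likelihood by a bounded amount. The cost is logarithmic in the degree of the hypergraph and independent of the dimension.

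*The lower bound: short labels cannot see incidence.* In a random block system, short labels of a block and of a coordinate barely reveal whether the coordinate lies in the block. A hybrid argument then moves coordinates into a common block one at a time. A leverage-score argument reduces real measurements to bits without losing a factor $\log d$, which would erase the bound.

### 1.3 Related work

The closest work is [2]. Its proof also spreads the cost of a protocol over many summands, through a direct sum theorem [1]. That small information cost forces an exponentially small bias is due to Braverman and Weinstein [6], and our damping step is a translation-invariant form of their idea. The case $t=1$ of Theorem 1 is the analogue for norms of known relations between the communication cost and the spectral norm of XOR functions [11]. To our knowledge, the intermediate trade-off and the separation for norms are new.

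Linear sketches are known to be nearly optimal for symmetric norms in streams [4], for sufficiently long turnstile streams [18], and for protocols with many players [12]. Kannan et al. [15] posed the two-player question over $\mathbb F_2$. Kallaugher and Price [14] separate linear sketches from streaming algorithms on restricted streams. Gribelyuk et al. [10] transfer lower bounds from real to integer linear sketches. Lower bounds for adjacency sketches of graphs, related to our Lemma 10(c), appear in [8].

Our mechanism uses correlated sampling [5] with exponential clocks [17]. The passage between privacy loss and message length is standard; see [9, 20].

### 1.4 Limitations

The gap is exponential in the price but only logarithmic in the dimension. We do not rule out linear sketches of size $\mathrm{poly}(s,\log d)$ for every norm. The constant $c_0$ is large, and the trade-off is not shown to be tight for $t$ between $s/\log s$ and $s$. Our filter uses public randomness and is not computationally efficient, and the linearization is not constructive.

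## 2 Model and two transfer lemmas

Let $X=(\mathbb R^d,\|\cdot\|)$ and $c>1$. In the *gap problem*, Alice holds $x$ and Bob holds $y$. They must accept if $\|x-y\|\le1$ and reject if $\|x-y\|>c$, with error at most $1/3$ on each such pair. By scaling, the radius 1 can be replaced by any other. Public randomness is free, and all maps are measurable maps between standard Borel spaces. In an *$s$-bit protocol* the players exchange at most $s$ bits, after which one of them announces the answer.

▶ **Definition 4** (Private filter, after [7]). *A filter maps $S\subseteq X$ with $|S|\le1$ to a representation from which queries are answered. On $S=\{x\}$ and query $y$ it solves the gap problem. On $S=\emptyset$ it accepts each query with probability at most $1/3$.*

*Let $P_x$ and $P_\emptyset$ be the joint laws of the representation and the public randomness. The filter is $(\varepsilon,\delta)$-private if $P_x(E)\le e^\varepsilon P_\emptyset(E)+\delta$ and $P_\emptyset(E)\le e^\varepsilon P_x(E)+\delta$ for all $x$ and all events $E$. The* price *$\varepsilon^*(X,c)$ is the infimum of $\varepsilon$ over $(\varepsilon,0)$-private filters.*

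At this error the geometric cost is $\varepsilon^*-\ln3$.

▶ **Definition 5** (Sketches). *In a $b$-bit* symmetric sketch*, each player sends $b$ bits to a referee, who answers from the messages and the public randomness. The two encoders may differ. In a* linear sketch *with $m$ measurements, the answer is computed from the public randomness and $L(x-y)$, where $L:\mathbb R^d\to\mathbb R^m$ is a public random linear map. We write $\mathrm{sym}(X,c)$ and $\mathrm{lin}(X,c)$ for the least $b$ and $m$ that solve the gap problem.*

▶ **Lemma 6** (Privacy and bits).
1. *An $(\varepsilon,\frac14)$-private filter gives a one-way protocol with $O(\varepsilon+1)$ bits.*
2. *A one-way protocol with $b$ bits and error $\frac15$ gives a $(b\ln2+3,0)$-private filter.*

**Proof.** (1) The measure $\min(P_x,e^\varepsilon P_\emptyset)$ has mass at least $\frac34$. The players draw $\lceil10e^\varepsilon\rceil$ public samples from $P_\emptyset$. Alice marks each with probability $\min(1,e^{-\varepsilon}dP_x/dP_\emptyset)$ and sends the index of the first marked one. There is such a sample except with probability $e^{-7.5}$, and its law is at most $\frac43P_x$. Bob queries it and errs with probability at most $\frac49+e^{-7.5}<0.45$. A majority of $O(1)$ runs has error $\frac13$.

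(2) On $\emptyset$, release a uniform $b$-bit message with probability $\frac14$, and otherwise a symbol that rejects everything. On $\{x\}$, release Alice's message with probability $\frac9{10}$, and otherwise act as on $\emptyset$. The error is at most $\frac15+\frac1{10}$. The two likelihood ratios are at most $4\cdot2^b$ and $10$. ◀

Call $F:\mathbb R^d\to\mathbb R$ a *wave average* if $F(v)=\mathbb E\cos(\langle\xi,v\rangle+\theta)$ for some random $(\xi,\theta)\in\mathbb R^d\times\mathbb R$.

▶ **Lemma 7** (Fourier sampling). *Suppose that a wave average is at least $a+\gamma$ on one set and at most $a$ on another. Then $O(\gamma^{-2})$ linear measurements decide which set contains $x-y$, with error $0.01$. So does a symmetric sketch with $O(\gamma^{-2})$ bits.*

**Proof.** For the first claim, average independent samples of the cosine. For the second, add a public uniform phase $\varphi$ to each sample. Alice sends a random sign with mean $\cos(\langle\xi,x\rangle+\theta+\varphi)$, and Bob an independent one with mean $\cos(\langle\xi,y\rangle+\varphi)$. The product has mean $\frac12F(x-y)$. Chebyshev's inequality applies in both cases. ◀

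## 3 Every norm: from protocols to linear sketches

### 3.1 One step of a long walk

Write $\hat\mu(\xi)=\int e^{i\langle\xi,v\rangle}d\mu(v)$ and $\mu F=\int F\,d\mu$.

▶ **Lemma 8.** *Suppose that $X$ has an $s$-bit protocol at approximation $c$, and let $t\ge1$ be an integer. Let $\mu$ and $\nu$ be compactly supported probability measures on $\{\|v\|\le1\}$ and $\{\|v\|\ge(c+1)t\}$. Then for some $\xi\in\mathbb R^d$,*
$$|\hat\mu(\xi)-\hat\nu(\xi)|\ \ge\ \tfrac15e^{-\kappa/2},\qquad \kappa:=20\Big(1+\frac{s+1}t\Big).$$

**Proof.** *Step 1: a deterministic protocol on a torus.* Scale the protocol to radius $t$. A sum of $t$ samples of $\mu$ has norm at most $t$. If one summand is replaced by a sample of $\nu$, the norm exceeds $ct$.

Give Alice a uniform point of a large cube, and give Bob that point plus the sum. Identify the cube with a torus $\mathbb T$ of total measure 1. If the cube is large enough, wrap-around has probability at most $0.01$ in both experiments. We can therefore fix the coins so that the acceptance probability in the first experiment exceeds that in the second by at least $0.3$. The transcripts $\tau$, answer included, partition $\mathbb T^2$ into at most $2^{s+1}$ rectangles $G_\tau\times A_\tau$.

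*Step 2: a step with little information.* Let $X_0$ be uniform on $\mathbb T$, and let $X_0,\dots,X_t$ be the walk with independent steps from $\mu$. Let $\tau$ be the transcript on $(X_0,X_t)$. Put
$$a_j^\tau(x)=\Pr[X_0\in G_\tau\mid X_j=x],\qquad b_j^\tau(x)=\Pr[X_t\in A_\tau\mid X_j=x].$$
These are defined for every $x$, by walking backward or forward from it. The Markov property gives
$$\Pr[\tau\mid X_0,\dots,X_j]=\mathbf 1_{G_\tau}(X_0)\,b^\tau_j(X_j),\qquad \Pr[\tau\mid X_j,\dots,X_t]=a^\tau_j(X_j)\,\mathbf 1_{A_\tau}(X_t).$$
Consider the likelihood ratios
$$U_j=\frac{b_j^\tau(X_j)}{b_{j-1}^\tau(X_{j-1})},\qquad U_j'=\frac{a_{j-1}^\tau(X_{j-1})}{a_j^\tau(X_j)}.$$
Their logarithms telescope:
$$\sum_j\mathbb E\ln U_j=H(\tau\mid X_0),\qquad \sum_j\mathbb E\ln U'_j=H(\tau\mid X_t).$$
Each entropy is at most $s+1$. Fix $j$ with $\mathbb E\ln(U_jU_j')\le2(s+1)/t$.

Summing over $\tau$ shows that $\mathbb E[1/U_j]\le1$ and $\mathbb E[1/U_j']\le1$. Hence the negative part of each logarithm has mean at most 1. By Markov's inequality,
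$$\Pr[\ln(U_jU'_j)>\kappa]\le\frac{2(s+1)/t+2}{\kappa}=0.1.\tag{1}$$

*Step 3: damping.* If the $j$-th step is replaced by a fixed vector $v$, the acceptance probability is
$$F_0(v)=\sum_{\tau\text{ accepting}}\int_{\mathbb T}a_{j-1}^\tau(x)\,b_j^\tau(x+v)\,dx.$$
Step 1 says that $\mu F_0-\nu F_0\ge0.3$. Let
$$\Lambda_\tau(x,y)=\ln\frac{a^\tau_{j-1}(x)}{b^\tau_{j-1}(x)}+\ln\frac{b^\tau_j(y)}{a^\tau_j(y)},$$
so that $\Lambda_\tau(X_{j-1},X_j)=\ln(U_jU_j')$.

Define $F$ like $F_0$, with the integrand multiplied by $\min(1,e^{\kappa-\Lambda_\tau(x,x+v)})$. Set the integrand to zero where one of the four values in $\Lambda_\tau$ vanishes; along the walk this has probability zero. Then $F\le F_0$ everywhere, and (1) gives $\mu F\ge\mu F_0-0.1$. Therefore
$$\mu F-\nu F\ge0.2.\tag{2}$$

*Step 4: the Fourier norm of $F$.* Put $f_\tau=(a^\tau_{j-1}b^\tau_{j-1})^{1/2}$ and $g_\tau=(a_j^\tau b_j^\tau)^{1/2}$. Both have squared $L^2$-norm $\Pr[\tau]$. With $y=x+v$, the damped integrand equals
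$$e^{\kappa/2}\,f_\tau(x)\,g_\tau(y)\,e^{-|\Lambda_\tau(x,y)-\kappa|/2}.$$
We have $e^{-|u|/2}=\mathbb E\,e^{i\omega u}$ for a Cauchy variable $\omega$ of scale $\frac12$. Also, $\Lambda_\tau$ is a function of $x$ plus a function of $y$. So
$$F(v)=e^{\kappa/2}\sum_{\tau\text{ accepting}}\mathbb E_\omega\int f_{\tau,\omega}(x)\,g_{\tau,\omega}(x+v)\,dx$$
for complex functions with $|f_{\tau,\omega}|=f_\tau$ and $|g_{\tau,\omega}|=g_\tau$.

By Parseval and Cauchy–Schwarz, each integral is, for every $v$, the sum of a Fourier series whose coefficients have $\ell_1$-norm at most $\|f_\tau\|_2\|g_\tau\|_2=\Pr[\tau]$. Thus $F(v)=\sum_\xi c_\xi e^{i\langle\xi,v\rangle}$ with $\sum_\xi|c_\xi|\le e^{\kappa/2}$. Substituting into (2) proves the lemma. ◀

### 3.2 The linearization theorem

▶ **Theorem 9** (Formal version of Theorem 1). *Suppose that $X$ has, at approximation $c$, an $s$-bit protocol or an $(s,\frac14)$-private filter. Then for every integer $t\ge1$, both $\mathrm{lin}(X,(c+1)t)$ and $\mathrm{sym}(X,(c+1)t)$ are at most $2^{C(1+s/t)}$, where $C$ is an absolute constant.*

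**Proof.** By Lemma 6 it suffices to treat protocols. Let $\beta=\frac15e^{-\kappa/2}$. Choose $\sigma$ so that $\phi(v)=e^{-\|v\|_2^2/\sigma^2}$ is at least $\frac34$ on the unit ball $\mathcal N$ of $X$. Choose $M\ge(c+1)t$ so that $\phi(v)\le\beta/32$ whenever $\|v\|>M$. Let $\mathcal F=\{(c+1)t\le\|v\|\le M\}$.

Let $\mathcal C$ be the convex hull of the functions $\cos(\langle\xi,\cdot\rangle+\theta)$. By Lemma 8, $\sup_{F\in\mathcal C}(\mu F-\nu F)\ge\beta$ for all probability measures $\mu$ on $\mathcal N$ and $\nu$ on $\mathcal F$. These pairs form a weakly compact convex set, and the payoff is affine and continuous in each argument. Sion's minimax theorem [22] gives $F\in\mathcal C$ with
$$\min_{\mathcal N}F-\max_{\mathcal F}F\ge\beta/2.$$

The constants in $[-1,1]$ belong to $\mathcal C$. After subtracting a constant and halving, we may therefore assume that $F\ge\beta/8$ on $\mathcal N$ and $F\le0$ on $\mathcal F$. The product $F\phi$ is a wave average, obtained by adding an independent Gaussian vector to $\xi$. It is at least $3\beta/32$ on $\mathcal N$ and at most $\beta/32$ whenever $\|v\|\ge(c+1)t$. Lemma 7 gives sketches of size $O(\beta^{-2})=O(e^\kappa)$. ◀

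## 4 A norm with a cheap filter

In Sections 4 and 5, $t\ge8$, and $n\ge C_0t^4$ is an integer, where $C_0$ is a sufficiently large absolute constant. We put
$$d=2^n,\qquad D=n^2,\qquad b=\lfloor n/(10^6t^4)\rfloor\ge1.$$
Terms written $o(1)$ tend to zero as $n\to\infty$, uniformly in $t$.

### 4.1 The block norm

A map $\pi:[d]\times[D]\to[d]$ defines *blocks* $B_u=\{\pi(u,l):l\in[D]\}$ for $u\in[d]$.

▶ **Lemma 10.** *There are a map $\pi$ and a set $\mathcal U\subseteq[d]$ with $|\mathcal U|\ge d-4D^4$ such that:*

*(a) every coordinate lies in at most $2D$ blocks;*

*(b) $|B_u\cap B_{u'}|\le1$ for distinct $u,u'\in\mathcal U$;*

*(c) for all $f,g:[d]\to\{0,1\}^b$ and every set $\mathcal T$ of pairs of labels,*
$$\Big|\Pr_{u,l}\big[(f(u),g(\pi(u,l)))\in\mathcal T\big]-\Pr_{u,i}\big[(f(u),g(i))\in\mathcal T\big]\Big|\le\sqrt{3b/D},$$
*where $u,i\in[d]$ and $l\in[D]$ are independent and uniform.*

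A random $\pi$ works; see Appendix A. Let $X_{t,n}$ be $\mathbb R^d$ with the norm
$$\|v\|=\max\Bigg\{\frac{\|v\|_1}t,\ \ n^{1/4}\|v\|_2,\ \ Q(v)^{1/8}\Bigg\},\qquad Q(v)=\sum_{u\in\mathcal U}\Big(\sum_{i\in B_u}|v_i|\Big)^8.$$

A *cluster* is an 8-element subset of a block $B_u$ with $u\in\mathcal U$. The third term of the norm can be tested by sampling coordinates and looking for a cluster.

▶ **Lemma 11** (Sampling). *There is an absolute constant $c_0>2$ with the following property. Let $n^{1/4}\|v\|_2\le2$, and let $T\subseteq[d]$ contain each $i$ independently with probability $|v_i|$. If $Q(v)\le1$, then $T$ contains a cluster with probability at most $1/8!$. If $Q(v)\ge c_0^8$, it does so with probability at least $0.9$.*

The proof is a second-moment computation, given in Appendix B.

### 4.2 The likelihood-ratio mechanism

Naming even one coordinate of $T$ would take $n$ bits. The next lemma finds a cluster without naming any.

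▶ **Lemma 12** (Containment). *Let $\mathcal E$ be a family of 8-element subsets of $[d]$, called edges, with at most $\Delta\ge1$ edges through each point, and let $h\ge1$. Suppose that $x,y\in\mathbb F_2^d$ differ on a set $T$ with $|T|\le h$. A one-way protocol with $O(h\log(2h\Delta))$ bits decides whether $T$ contains an edge, with error at most $0.05$.*

**Proof.** Let $\rho=10^{-15}/(h\Delta)$ and $w=x+y=\mathbf 1_T$. Select each singleton with probability $\rho^2$ and each edge with probability $\rho^{15}$, all independently. Let $P_1$ be the law of the sum modulo 2 of the indicator vectors of the selected sets. Let $P_0$ be the law obtained from singletons alone. Both have full support. For $Z\sim P_j$ put
$$R_j=\frac{P_j(Z)}{P_j(Z+w)}.$$

*Step 1: upper bounds on the ratio.* Toggling whether a set of selection probability $p\le\frac12$ is selected multiplies the probability of an outcome by at least $p$. Toggling the singletons of $T$ shows that always
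$$R_j\le\rho^{-2|T|}.$$
If $T$ contains an edge, we can toggle that edge and the other $|T|-8$ singletons. In that case, always
$$R_1\le\rho^{1-2|T|}.\tag{3}$$

*Step 2: a lower bound when $T$ contains no edge.* For $Z\sim P_1$ to equal 1 on all of $T$, the selected sets must cover $T$. Each edge covers at most 7 points of $T$, and at most $h\Delta$ edges meet $T$. A union bound over the families $\mathcal A$ of such edges gives
$$\Pr[Z|_T=\mathbf 1]\le\sum_{\mathcal A}\rho^{15|\mathcal A|}\rho^{2(|T|-7|\mathcal A|)}\le\rho^{2|T|}(1+\rho)^{h\Delta}\le2\rho^{2|T|}.$$
On the other hand,
$$\mathbb E\big[R_1^{-1}\,\mathbf 1\{Z|_T=0\}\big]=\sum_{z:\,z|_T=0}P_1(z+w)=\Pr[Z|_T=\mathbf 1],$$
and $\Pr[Z|_T\ne0]\le h(\Delta+1)\rho<0.001$. By Markov's inequality,
$$\Pr\big[R_1<\rho^{-2|T|}/200\big]\le0.011.\tag{4}$$
Taking no edges shows that (4) holds for $R_0$ and every $T$.

*Step 3: Bob learns the ratio.* Fix $j$. Attach independent public exponential variables $\eta_g$ of mean 1 to all $g\in\mathbb F_2^d$. Alice finds the point $g^*$ that minimizes $\eta_g/P_j(g+x)$. The minimum $\vartheta_j$ is exponential with mean 1, and $Z=g^*+x$ has law $P_j$.

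Bob gives each $g$ the score $\eta_g/P_j(g+y)$, so the score of $g^*$ is $\vartheta_jR_j$. He lists the points of score at most $M=200\rho^{-2h}$. The expected length of the list is at most $\sum_gMP_j(g+y)=M$. By Step 1, the list contains $g^*$ whenever $\vartheta_j\le200$.

Alice sends a public random hash of $g^*$ with $\lceil200M\rceil$ values, which takes $O(h\log(2h\Delta))$ bits. Another listed point has the same hash with probability at most $0.005$. Also, $\vartheta_j\in[\frac1{200},200]$ except with probability $0.006$. Outside these events Bob identifies $g^*$ and learns $\vartheta_jR_j$.

*Step 4: the decision.* Run Step 3 for $j=0$ and $j=1$. By Step 1, (3) and (4), the following holds except with probability $0.05$. The quotient $\vartheta_1R_1/(\vartheta_0R_0)$ is at most $200^3\rho$ if $T$ contains an edge, and at least $200^{-3}$ if it does not. Since $\rho<200^{-6}$, Bob can tell the cases apart. ◀

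### 4.3 The filter

▶ **Proposition 13.** *At approximation $c_0$, the space $X_{t,n}$ has a one-way protocol with $O(t\log n)$ bits, and $\varepsilon^*(X_{t,n},c_0)=O(t\log n)$.*

**Proof.** Let $v=x-y$. Bob accepts if three tests all pass.

The first separates $\|v\|_1\le t$ from $\|v\|_1>2t$. The second separates $n^{1/4}\|v\|_2\le1$ from $n^{1/4}\|v\|_2>2$. The functions $e^{-\|v\|_1/t}$ and $e^{-\sqrt n\|v\|_2^2}$ are wave averages, with Cauchy and Gaussian frequencies. By Lemma 7, each test takes $O(1)$ bits and has error $0.01$.

For the third test, draw independent public shifts $\sigma_i$, uniform in $[0,1)$. The players form the bits $\lfloor x_i+\sigma_i\rfloor\bmod2$ and $\lfloor y_i+\sigma_i\rfloor\bmod2$. They apply Lemma 12 to the clusters, with $h=\lceil200t\rceil$ and $\Delta=2D^8$. The test passes if no cluster is reported. It takes $O(t\log n)$ bits.

If $\|v\|_1>2t$ or $n^{1/4}\|v\|_2>2$, Bob rejects with probability at least $0.99$. Otherwise every $|v_i|\le1$. The set $T$ where the bit strings differ is then distributed as in Lemma 11, and $|T|\le h$ with probability at least $0.99$. If $\|v\|\le1$, the total error is at most $0.03+0.05+1/8!$. If $\|v\|>c_0$, then $Q(v)>c_0^8$ and the error is at most $0.01+0.05+0.1$. Both are below $\frac15$, so Lemma 6 applies. ◀

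## 5 Lower bounds for all symmetric and linear sketches

Let $k=\lceil t^2\sqrt n\rceil$, so that $k\le n$. For $0\le j\le k$ define a distribution $H_j$ as follows. Draw $u\in[d]$ uniformly. Draw $i_1,\dots,i_j$ independently from the list $\pi(u,\cdot)$, and $i_{j+1},\dots,i_k$ independently and uniformly from $[d]$. Output
$$v=\frac tk\,(e_{i_1}+\dots+e_{i_k}).$$
Put $\mu=H_0$ and $\nu=H_k$.

Under $\mu$, the indices are distinct and no two share a block, except with probability $k^2(1+2D^2)/d=o(1)$. In that case
$$\|v\|_1=t,\qquad n^{1/4}\|v\|_2=\frac{n^{1/4}t}{\sqrt k}\le1,\qquad Q(v)\le2Dk\Big(\frac tk\Big)^8\le1.$$
Under $\nu$, we have $u\in\mathcal U$ with probability $1-o(1)$, and then $Q(v)\ge t^8$. Hence
$$\Pr_\mu[\|v\|\le1]=1-o(1),\qquad\Pr_\nu[\|v\|\ge t]=1-o(1).\tag{5}$$
Since $\|e_i\|\le2n^{1/4}$, every sample also has $\|v\|\le2tn^{1/4}\le n$.

Say that a protocol *separates* $\mu$ from $\nu$ if, for every $z\in\mathbb R^d$, its acceptance probability on $(z+v,z)$ is larger by at least $0.1$ for $v\sim\mu$ than for $v\sim\nu$.

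### 5.1 Symmetric sketches

▶ **Lemma 14.** *No symmetric sketch with $b$ bits separates $\mu$ from $\nu$.*

**Proof.** Let $z$ be uniform in a large cube, and let $\Phi(v)$ be the acceptance probability on $(z+v,z)$. Choose the cube so large that, whenever $\|y\|_\infty\le t$, the acceptance probability on $(z+x,z+y)$ is within $1/(1000k)$ of $\Phi(x-y)$.

To compare $H_{j-1}$ with $H_j$, give the players $z+x$ and $z+y$, where
$$x=\frac tk\sum_{l\ne j}e_{i_l},\qquad y=-\frac tk\,e_{i_j}.$$
Fix $z$, all coins, the positions in the list that determine $i_1,\dots,i_{j-1}$, and the indices $i_{j+1},\dots,i_k$. Alice's message is now a function of $u$, and Bob's is a function of $i_j$.

Under $H_j$ the index $i_j$ is a uniform entry of the list of $u$. Under $H_{j-1}$ it is uniform and independent of $u$. By Lemma 10(c), the acceptance probabilities differ by at most $\sqrt{3b/D}$. Averaging and summing over $j$ gives
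$$|\mu\Phi-\nu\Phi|\le k\sqrt{3b/D}+0.002\le2t^2\sqrt{3b/n}+0.002<0.1.\qquad◀$$

### 5.2 Linear sketches

A real measurement can hold arbitrarily many bits, so we smooth it with noise. A sketch is guaranteed to be correct only on inputs chosen independently of $L$. The noise must therefore work for most maps $L$ without depending on them. Further samples of the hard distribution provide it.

▶ **Lemma 15.** *Let $w_0,\dots,w_J$ be independent and identically distributed in $\mathbb R^m$. With probability at least $1-2m/(J+1)$, we have $w_0=\sum_{j\ge1}\beta_jw_j$ for some $\beta$ with $\|\beta\|_2\le1$.*

**Proof.** Let $P$ be the orthogonal projection onto the row space of the matrix with columns $w_0,\dots,w_J$. Its trace is at most $m$, so $\mathbb EP_{00}\le m/(J+1)$ by symmetry. We have $w_0=\sum_{j\ge0}P_{j0}w_j$ and $\sum_{j\ge0}P_{j0}^2=P_{00}$. If $P_{00}\le\frac12$, take $\beta_j=P_{j0}/(1-P_{00})$. Then $\|\beta\|_2^2=P_{00}/(1-P_{00})\le1$. Markov's inequality finishes the proof. ◀

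▶ **Lemma 16.** *If $\mathrm{lin}(X_{t,n},t/4)=m$, then a symmetric sketch with $O(m\log(mn))$ bits separates $\mu$ from $\nu$.*

**Proof.** Scale the linear sketch so that it accepts norms at most 2 and rejects norms above $t/2$. Let $J=400m$ and $\gamma=1/(100Jn)$. Draw public samples $v_1,\dots,v_J$ from $\frac12(\mu+\nu)$, independently of $L$. For a standard Gaussian vector $g\in\mathbb R^J$, put $\zeta=\gamma\sum_jg_jv_j$.

Then $\mathbb E\|\zeta\|\le0.01$, so $\|\zeta\|\le1$ with probability at least $0.99$. The vector $v+\zeta$ is independent of the sketch's randomness. By (5), the decoder applied to $L(v+\zeta)$ accepts more often under $\mu$ than under $\nu$, by at least $\frac13-0.02-o(1)$. It remains to let a referee simulate this.

Let $V$ be the matrix with columns $Lv_1,\dots,Lv_J$, let $V^+$ be its pseudoinverse, and put $\beta=V^+Lv$. Apply Lemma 15 conditionally on $L$. Outside an event whose probabilities under $\mu$ and $\nu$ sum to at most $0.01$, we have $V\beta=Lv$ and $\|\beta\|_2\le1$.

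The players send $V^+Lx$ and $V^+Ly$, with each coordinate reduced modulo 4 and rounded to a multiple of $\eta$. Here $\eta$ is the largest power of two not exceeding $\gamma/(100\sqrt J)$. This takes $O(m\log(mn))$ bits. Outside the exceptional event, the referee recovers $\beta'$ with $\|\beta'-\beta\|_2\le\eta\sqrt J\le\gamma/100$.

The referee runs the decoder on $V(\beta'+\gamma g)$. This vector is within total variation distance $0.01$ of $V(\beta+\gamma g)=L(v+\zeta)$. The acceptance probabilities therefore still differ by at least $\frac13-0.05-o(1)>0.1$. ◀

### 5.3 The separation theorem

▶ **Theorem 17** (Formal version of Theorem 2). *There are absolute constants $c_0$ and $C$ such that, for all $t\ge8$ and all integers $n\ge Ct^4$, the $2^n$-dimensional space $X=X_{t,n}$ satisfies*
$$\varepsilon^*(X,c_0)\le Ct\log n,\qquad \mathrm{sym}(X,t/4)\ge\frac n{Ct^4},\qquad\mathrm{lin}(X,t/4)\ge\frac n{Ct^4\log n}.$$

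**Proof.** The first bound is Proposition 13. By (5), a correct symmetric sketch separates $\mu$ from $\nu$, so Lemma 14 gives the second. For the third we may assume that $m=\mathrm{lin}(X,t/4)\le n$. Lemmas 14 and 16 then give $m\log n=\Omega(b)$. ◀

▶ **Corollary 18** (Formal version of Theorem 3). *Let $m^*(s,t)$ be the supremum of $\mathrm{lin}(X,t)$ over all finite-dimensional $X$ with $\varepsilon^*(X,c_0)\le s$. There is an absolute constant $C$ such that*
$$\log m^*(s,t)=\Theta(s/t)\qquad\text{whenever } t\ge C\text{ and } s\ge Ct\log t.$$
*The same holds with $\mathrm{sym}$ in place of $\mathrm{lin}$.*

**Proof.** For the upper bound, apply Theorem 9 with the integer $\lfloor t/(c_0+1)\rfloor$.

For the lower bound, take $X_{4t,n}$ with $n=\lfloor2^{s/(C't)}\rfloor$. Choose the constant $C'$ large enough that Theorem 17 bounds the price by $s$. If $C$ is large compared with $C'$, then $n$ exceeds any required constant multiple of $t^8$. Both lower bounds of Theorem 17 are then at least $n^{1/3}=2^{\Omega(s/t)}$. ◀

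## 6 Discussion

**Relation to the big ball.** In Euclidean space, the big ball of [7] and dimension reduction give the same order of privacy loss. Lemma 12 keeps the principle behind that mechanism: the cost is the change in likelihood under a near shift, however large the noise is. Once the noise is shaped by a hypergraph, no linear or symmetric sketch can match it. Letting the querier keep his whole point can thus reduce the size of the summary exponentially.

**What linear lower bounds imply.** Theorem 9 can be read as the inequality
$$\varepsilon^*(X,c)\ \ge\ \Omega\big(t\log\mathrm{lin}(X,(c+1)t)\big)-O(t),$$
valid for every norm and every integer $t\ge1$. At $c=c_0$, Corollary 18 shows that this is optimal in its range, up to constants. A stronger transfer must use the dimension or further properties of the norm.

**Open problems.** Does price $s$ always give a linear sketch with $\mathrm{poly}(s,\log d)$ measurements and a constant loss in approximation? Does the bound $2^{\Theta(s/t)}$ persist for $t$ between $s/\log s$ and $s$? Finally, can the containment protocol be run in time polynomial in $d$?

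## A Proof of Lemma 10

Choose the $dD$ values of $\pi$ independently and uniformly.

*Degrees.* Each coordinate occurs $D$ times in expectation. By Chernoff's bound, (a) fails with probability at most $de^{-D/3}=o(1)$.

*Intersections.* A block contains at most $D^2$ pairs of coordinates, and another block contains a given pair with probability at most $(D/d)^2$. The expected number of pairs of blocks sharing two coordinates is therefore at most $D^4$. With probability at least $\frac34$ there are at most $4D^4$ such pairs. Removing one index from each gives $\mathcal U$ and (b).

*Labels.* Fix $f$, $g$ and $\mathcal T$. The first probability in (c) is an average of $dD$ independent indicators, and its expectation is the second probability. By Hoeffding's inequality, (c) fails for this triple with probability at most $2e^{-6bd}$. Since $4^b\le d$, there are at most $2^{2bd+4^b}\le2^{3bd}$ triples. So (c) fails with probability $o(1)$, and all three properties hold together with positive probability.

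## B Proof of Lemma 11

Put $q_i=|v_i|$ and $q(S)=\sum_{i\in S}q_i$. In this appendix, blocks are those indexed by $\mathcal U$. The expected number of clusters in $T$ is
$$W(q)=\sum_{S\text{ a cluster}}\ \prod_{i\in S}q_i.$$
Expanding the eighth powers gives $8!\,W(q)\le Q(q)$, which proves the first claim.

*Step 1: a reverse inequality.* Let $0\le p\le q$ coordinatewise. Consider a block on which $p$ has sum $a$ and largest entry $a_*$. The sum of $p_{i_1}\cdots p_{i_8}$ over ordered tuples of distinct indices in the block is at least $(a-7a_*)_+^8$. Moreover,
$$a^8\le2^8\big((a-7a_*)_+^8+(7a_*)^8\big).$$
By Lemma 10(a), the sum of $a_*^8$ over all blocks is at most $2D\|q\|_2^8\le2^9$. By Lemma 10(b), each cluster lies in exactly one block. Summing over the blocks gives, for an absolute constant $C_1$,
$$Q(p)\le C_1\big(W(p)+1\big).\tag{6}$$

*Step 2: removing busy coordinates.* Write $K=c_0$, a large constant to be chosen. Containing a cluster is an increasing event, so we may scale $q$ down until $Q(q)=K^8$. Then $q(B)\le K$ for every block $B$. Let
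$$H=\Big\{i:\ \sum_{B\ni i}q(B)^7>K^{7.5}\Big\}.$$
Since $\sum_iq_i\sum_{B\ni i}q(B)^7=K^8$, we have $q(H)\le\sqrt K$. Hence $W(q\mathbf 1_H)\le K^4$. For large $K$, (6) gives $Q(q\mathbf 1_H)\le(K/2)^8$.

Let $q'=q-q\mathbf 1_H$. The triangle inequality for $Q^{1/8}$ gives $Q(q')\ge(K/2)^8$. By (6) again, $W(q')\ge K^8/(2^9C_1)$ for large $K$.

*Step 3: the second moment.* Let $Y$ count the clusters contained in $T\setminus H$, so that $\mathbb EY=W(q')$. Fix a cluster $S$ that avoids $H$. We bound the sum of $\prod_{i\in S'\setminus S}q_i$ over the clusters $S'$ that meet $S$.

Those in the block of $S$ add at most seven new coordinates, and they contribute at most $2^8K^7$. Those in other blocks meet $S$ in exactly one coordinate, and they contribute at most
$$\sum_{i\in S}\sum_{B\ni i}q(B)^7\le8K^{7.5}.$$
Disjoint clusters occur independently, so $\operatorname{Var}Y\le(2^8K^7+8K^{7.5})\,\mathbb EY$. By Chebyshev's inequality,
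$$\Pr[Y=0]\le\frac{2^9C_1\,(2^8K^7+8K^{7.5})}{K^8}.$$
This is at most $0.1$ when $K$ is a sufficiently large absolute constant.
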